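# Value of the Archive in Social Learning: Applications to Data Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Shimizu (2025) measure what an agent gains from seeing all earlier actions rather than none. We ask how much of this gain requires old actions to be stored. In their model, with two equally likely states, two actions and conditionally i.i.d. finite signals, we define the *value of the archive* as the payoff under the full history minus the payoff when everyone sees only the last $k$ actions. For symmetric signals, the archive at most squares the odds of a correct decision, for every agent and in every equilibrium. It therefore adds at most about 15 percentage points of accuracy. For $k=1$ both bounds are sharp in the long run. Without symmetry, and for every finite $k$, the archive can be worth almost as much to late agents as knowing the state.

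We then study a monopolist who sells history subject to a retention limit. The limit costs her nothing if she designs the signals. It costs her at most about 30 percent of the value of full information if signals are given and symmetric. With asymmetric signals, it can cost a patient seller nearly all of that value.

## 1 Introduction

Learning from others does not always require a record. A person who sees only the latest decision still benefits from earlier ones, because the latest decision maker learned from someone too. A platform that stores every past action should therefore be judged by what it adds to this chain of imitation. The same comparison gives the cost of a rule that requires old data to be deleted.

Our starting point is Sato and Shimizu (2025). They define the value of history as an agent's gain from observing her predecessors, and they propose its maximum over information structures as a ceiling on justifiable record-keeping costs. The maximum is reached when each signal either reveals the state or says nothing. With such signals, however, the latest action is as useful as the entire history. The information structure that makes history most valuable makes storing it pointless.

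This leads to our question: *How much can the older part of the history be worth, and under which information structure?* We compare a society that retains all actions with one that retains the last $k$. Behavior is in equilibrium in both, so deleting old actions also changes what recent actions mean.

Theorem 1 concerns signals that treat the two states symmetrically. It shows that each agent's odds of being right under the full history are at most the square of her odds under limited retention. The bound holds at every date and in every equilibrium, with no further condition on the signal distribution, and it cannot be improved for $k=1$. In that case the largest long-run gain comes from the textbook binary signal with accuracy about 74.3 percent. If indifferent agents follow their own signals, the archive raises this accuracy to about 89.3 percent (Proposition 1).

Theorem 2 shows that symmetry is essential. For every finite $k$ there are asymmetric signals under which nobody does much better than a coin toss with $k$ retained actions, while late agents are almost always right with the full history.

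In a market for history, the value of the archive is the revenue that a retention limit takes from the seller. Proposition 2 bounds this loss. Proposition 3 shows, under a natural tie-breaking rule, that even with symmetric signals no finite retention length approximates the full history uniformly.

### 1.1 Related Literature

The model is that of Banerjee (1992), Bikhchandani et al. (1992) and Smith and Sørensen (2000). The idea of maximizing the value of history over information structures, and the market in Section 4, come from Sato and Shimizu (2025). Kovalenko and Lukyanov (2026) study how a paywall selects the people who enter a record. We study how long entries remain in it.

Çelen and Kariv (2004) analyze learning from the immediate predecessor. Our Lemma 1 is a standard form of the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). That principle bounds payoffs from below. Theorem 1 shows that, under symmetry, the same recursion also bounds full-history payoffs from above.

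The closest comparison of observation structures is by Rosenberg and Vieille (2019). Under regularity conditions, their criterion for a finite expected number of mistakes is the same whether agents see all predecessors or only the last. Brandl et al. (2026) show, for symmetric signals with regular tails, that no disclosure policy makes this number finite when it is infinite under full disclosure. Hann-Caruthers et al. (2018) study the asymptotic speed of learning. These results concern limits. Ours bounds the payoff difference at each date, uniformly over symmetric signals, and neither implies nor follows from them.

The limit of Theorem 1 as the agent's index grows is elementary. It reflects the familiar fact that the public belief overshoots the boundary of a cascade by at most one signal. Powers of extreme likelihood ratios similarly govern the limiting accuracy of finite-memory tests (Hellman and Cover, 1970). Bounds based on the extreme signals become vacuous once conclusive signals have positive probability, however small. The work in Theorem 1 lies in controlling finite dates.

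## 2 Model

The state $\omega\in\{L,H\}$ is uniformly distributed. Put $\theta=1$ in state $H$ and $\theta=-1$ in state $L$. Agents $i=1,2,\dots$ choose $a_i\in\{0,1\}$ in turn and receive $a_i\theta/2$. Knowing the state is thus worth $1/4$. Private signals are conditionally independent draws from a common information structure $\pi$ with finitely many realizations.

The *retention length* is $k\in\{1,2,\dots,\infty\}$. Agent $i$ knows her index and observes her signal and, in order, the last $\min\{k,i-1\}$ actions. Strategies may be mixed. For each $\pi$ and $k$ we fix a Bayes–Nash equilibrium. This selection is arbitrary unless a tie-breaking rule is specified.

Let $V_i^k(\pi)$ be agent $i$'s expected payoff, and let $P_i^k$ be the probability that her action is correct. It is convenient to normalize:
$$U_i^k=4V_i^k(\pi)=2P_i^k-1 .$$
The payoff from the signal alone is $V(\pi)=V_1^k(\pi)$. Since an agent can copy her predecessor, $V_i^k(\pi)$ is nondecreasing in $i$.

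We represent beliefs by expectations of $\theta$. Let $x\in[-1,1]$ be the belief induced by a signal, and let $F$ be its unconditional distribution. Then $F$ has mean zero, and $x$ has probability $(1+\theta x)F(x)$ given the state. Conversely, this formula turns any finitely supported mean-zero $F$ on $[-1,1]$ into an information structure. We call $\pi$ *symmetric* if $F(x)=F(-x)$ for all $x$.

An agent's *social belief* $y$ is the expectation of $\theta$ given the actions she sees. Given $y$, she receives $x$ with probability $(1+xy)F(x)$ and forms the posterior
$$y\oplus x=\frac{y+x}{1+xy}.$$
She chooses $1$ if $x>-y$ and $0$ if $x<-y$. The *$F$-probability* of an action is its probability when $x$ is drawn from $F$ and the agent follows her strategy. Its *$F$-mean* $\bar x$ is the corresponding conditional mean of $x$. An observer with belief $y$ who sees the action updates to $y\oplus\bar x$.

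## 3 Value of the Archive

**Definition 1.** For finite $k$, the *value of the archive for agent $i$* and the *social value of the archive* are
$$\mathcal A_i^k(\pi)=V_i^\infty(\pi)-V_i^k(\pi),\qquad \mathcal A^k(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\mathcal A_i^k(\pi),$$
where $\delta\in(0,1)$ is the discount factor.

For symmetric $\pi$, define
$$G(z)=\mathbb E_F\max\{z,|x|\},\qquad T_0=0,\qquad T_{i+1}=G(T_i).$$
Write $v=T_1=\mathbb E_F|x|$ and $\Psi(z)=G(z)-z=\mathbb E_F(|x|-z)^+$.

**Lemma 1.** *If $\pi$ is symmetric, then $U_i^k\ge T_i$ for all $i$ and all $k\le\infty$. Equality holds if $k=1$ and tie-breaking treats the two actions symmetrically.*

*Proof.* At social belief $y$, the normalized payoff is $\mathbb E_F|x+y|$, which equals $G(|y|)$ by symmetry. If $y$ is the social belief of agent $i+1$, then
$$U_{i+1}^k=\mathbb E\,G(|y|).\tag{1}$$
She sees $a_i$, so $\mathbb E|y|\ge U_i^k$. As $G$ is convex and nondecreasing, $U_{i+1}^k\ge G(U_i^k)$. With $k=1$ and symmetric tie-breaking, $|y|$ is the constant $U_i^k$, which gives equality. ∎

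As a benchmark, let $\pi(\varepsilon)$ reveal the state with probability $1-\varepsilon$ and be uninformative otherwise. Then $T_i=1-\varepsilon^i$. Agent $i$ cannot do better, because with probability $\varepsilon^i$ nobody up to her has any information. Hence
$$\mathcal A_i^k(\pi(\varepsilon))=0\quad\text{for all } i,k,\varepsilon.\tag{2}$$

For other signals the archive can help in two ways. It can show that the latest action has been independently confirmed, and it can show how long the current run of equal actions has lasted. Our main result limits their combined effect.

**Theorem 1.**

1. *Let $\pi$ be symmetric. For every agent $i$ and every equilibrium,*
$$T_i\le U_i^\infty\le\frac{2T_i}{1+T_i^2}.$$
*Consequently, for every finite $k$,*
$$P_i^\infty\le\frac{(P_i^k)^2}{(P_i^k)^2+(1-P_i^k)^2}.$$
2. *For every $q\in(1/2,1)$ and $\gamma>0$, there is a symmetric $\pi$ such that, in all equilibria,*
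$$\lim_iP_i^1=q\qquad\text{and}\qquad\lim_iP_i^\infty>\frac{q^2}{q^2+(1-q)^2}-\gamma .$$

The proof is in Appendix A. The difficulty is that, by (1), dispersion in the strength $|y|$ of the public belief speeds up learning, and this advantage could accumulate over many periods. We therefore replace $|y|$ by $\max\{|y|,c_i\}$ for a rising threshold $c_i$. The threshold is high enough that a conforming action cannot cross it from a belief weaker than $T_i$. A stronger belief moves only if signals stronger than $T_i$ are available, and such signals raise $T_i$ as well. Lemma 3 compares these two effects.

To maximize the value of the archive, let $\varphi=(1+\sqrt5)/2$ and
$$b^*=\varphi^{-3/2}\approx0.4859,\qquad\kappa=\tfrac14\varphi^{-5/2}\approx0.0751 .$$

**Proposition 1.** *For symmetric $\pi$, we have $\mathcal A_i^k(\pi)\le\kappa$ for all $i$ and $k$. Under every equilibrium selection,*
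$$\sup_{\pi\text{ symmetric}}\ \lim_i\mathcal A_i^1(\pi)=\kappa .$$
*The supremum can be attained only if $|x|=b^*$ almost surely, that is, by the symmetric binary signal with accuracy $(1+b^*)/2$. This signal attains it when indifferent agents follow their own signals.*

*Proof.* Lemma 1 and Theorem 1 give $4\mathcal A_i^k\le f(T_i)$, where
$$f(z)=(z\oplus z)-z=\frac{z(1-z^2)}{1+z^2}.$$
The derivative of $f$ has the sign of $1-4z^2-z^4$. Its unique maximizer on $[0,1]$ is therefore $(\sqrt5-2)^{1/2}=b^*$, and $f(b^*)=4\kappa$. Part 2 of Theorem 1 with $q=(1+b^*)/2$ gives the supremum.

Let $b$ be the largest value of $|x|$, so that $T_i\to b$. A public belief with $|y|>b$ never moves. By Lemma 2 in the appendix, a belief with $|y|\le b$ moves to one of absolute value at most $b\oplus v$. Thus
$$4\lim_i\mathcal A_i^1\le(b\oplus v)-b\le f(b),$$
and the value $4\kappa$ requires $v=b=b^*$.

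Conversely, suppose that $|x|=b^*$ and that indifferent agents follow their signals. Then $U_i^1=b^*$ for all $i$. With the full history, the public belief moves on $\{0,\pm b^*\}$ until it is absorbed at $\pm(b^*\oplus b^*)$, which happens almost surely. So $U_i^\infty\to b^*\oplus b^*$. ∎

Theorem 1 also estimates the full-history payoff itself. For symmetric $\pi$, the strengths $|x_1|,|x_2|,\dots$ are i.i.d. Put $M_i=\mathbb E\max_{j\le i}|x_j|$, the normalized payoff from following the strongest of $i$ signals.

**Corollary 1.** *For symmetric $\pi$, we have $0.745\,M_i\le U_i^\infty\le 2M_i/(1+M_i^2)$.*

*Proof.* The recursion for $T_i$ is that of optimal stopping with $i$ draws of $|x|$, so $T_i\le M_i$. For i.i.d. nonnegative variables, the optimal stopping value is at least $0.745$ times the expected maximum (Correa et al., 2021). Now apply Theorem 1. ∎

Without symmetry, only the trivial bound $1/4$ on the value of the archive survives.

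**Theorem 2.** *For every finite $k$ and every $\gamma>0$, there is an information structure $\pi$ such that, in all equilibria,*
$$V_i^k(\pi)<\gamma\ \text{ for every } i,\qquad\text{and}\qquad\lim_iV_i^\infty(\pi)>\tfrac14-\gamma .$$

In the construction, a run of action $1$ usually starts on very weak evidence and occasionally on conclusive evidence. Once the start of the run has been deleted, the two cases are pooled, and the pooled belief is too strong for any signal to overturn. The archive keeps the cases apart. Weakly founded runs are then overturned, and society eventually finds the truth with high probability.

## 4 Application: Data Retention in Markets for History

### 4.1 Set-Up

We add a retention limit to the market of Sato and Shimizu (2025). In each period a monopolist posts a price for access to her record. The price cannot depend on the actions recorded. The arriving buyer knows how many people have bought before and decides before seeing his signal. Only customers' actions are recorded, and the seller may keep only the latest $k$ of them.

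The $i$th customer is willing to pay $V_i^k(\pi)-V(\pi)$. This is nonnegative and nondecreasing in $i$, so the seller charges it and serves everyone. Her surplus is
$$\mathcal V^k(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\big[V_i^k(\pi)-V(\pi)\big].$$
Each buyer keeps $V(\pi)$ whatever $k$ is. Thus $\mathcal A^k=\mathcal V^\infty-\mathcal V^k$ is both the seller's loss and the total loss from the limit.

### 4.2 The Cost of a Retention Limit

**Proposition 2.** *Let $k$ be finite.*

1. *A seller who can choose $\pi$ loses nothing from the limit.*
2. *If $\pi$ is given and symmetric, her loss is at most $\kappa$. For $k=1$, the supremum of the loss over symmetric $\pi$ tends to $\kappa$ as $\delta\to1$.*
3. *For every $\gamma>0$, there is $\pi$ such that $\mathcal V^\infty(\pi)>1/4-\gamma$ and $\mathcal V^k(\pi)<\gamma$ for all $\delta$ close enough to one.*

*Proof.* Sato and Shimizu (2025, Theorem 1 and Proposition 2) show that some $\pi(\varepsilon)$ maximizes $\mathcal V^\infty$. Their proof bounds payoffs by those from observing past signals, so it applies under any selection. Part 1 then follows from (2).

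Discounted averages of a convergent sequence tend to its limit as $\delta\to1$. Part 2 therefore follows from Proposition 1. Part 3 follows from Theorem 2 applied with $\gamma/2$, which also gives $V(\pi)<\gamma/2$. ∎

A platform that already displays the latest action thus cannot justify a storage cost above $\kappa$ per period by any symmetric information structure. This ceiling is about 30 percent of the value $1/4$ of full information.

### 4.3 Longer Retention

We do not determine the exact maximum over symmetric signals for $2\le k<\infty$. One might expect it to vanish as $k$ grows. The next result shows that it need not. The constant is not optimized; what matters is that it does not depend on $k$.

**Proposition 3.** *Suppose that indifferent agents copy their predecessor, and that agent 1 tosses a fair coin when indifferent. For every finite $k$, there are a symmetric $\pi$ and an agent $i$ with $\mathcal A_i^k(\pi)>10^{-4}$.*

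*Proof.* Let $N$ be large and $\varepsilon=1/(4N)$. Let $|x|$ equal $1/3$ and $1$ with probability $\varepsilon/2$ each, and $0$ otherwise. Then $v=2\varepsilon/3$, and on $[0,1]$
$$\Psi(z)=\tfrac\varepsilon2\big[(\tfrac13-z)^++1-z\big].$$
So $\Psi$ is $\varepsilon$-Lipschitz and the slopes of $G$ lie in $[1-\varepsilon,1]$.

*Retention length $k$.* Agent $i$ knows every action that agent $i+1$ sees. The social belief $y$ of agent $i+1$ therefore weakly favors $a_i$. Hence $\mathbb E|y|=U_i^k$, and uninformed agents copy. The observed actions are thus all equal with probability at least $1-k\varepsilon$. By symmetry $|y|$ takes a single value on this event, so $\mathbb E\big||y|-U_i^k\big|\le2k\varepsilon$. By (1), $U_{i+1}^k\le G(U_i^k)+2k\varepsilon^2$, and therefore
$$U_{N+1}^k\le T_{N+1}+k\varepsilon/2 .$$

*Full history.* Let $y_i$ be the public belief after $i\le N$ actions. At a nonzero belief, the action switches with probability at most $\varepsilon/2$. Otherwise $|y|$ weakly rises, by at most $v$ (Lemma 2). So with probability at least $7/8$ there has been no switch and $|y_i|\le iv\le1/6$.

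When $0<|y|\le1/6$, a switch has probability $\frac\varepsilon2(1-\frac23|y|)\ge4\varepsilon/9$ and leads to $|y|\ge1/2$. So with probability at least $(i-1)\frac{4\varepsilon}9\cdot\frac78\ge(i-1)\varepsilon/3$ there has been exactly one switch and $|y_i|\ge1/2$. Using (1) and $\mathbb E|y_i|=U_i^\infty$,
$$U_{i+1}^\infty-G(U_i^\infty)=\tfrac\varepsilon2\min\Big\{\mathbb E(\tfrac13-|y_i|)^+,\ \mathbb E(|y_i|-\tfrac13)^+\Big\}\ge\frac{(i-1)\varepsilon^2}{36}.$$
Also $G(U_i^\infty)-G(T_i)\ge(1-\varepsilon)(U_i^\infty-T_i)$ and $(1-\varepsilon)^N\ge3/4$. Iterating gives
$$U_{N+1}^\infty-T_{N+1}\ge\frac34\cdot\frac{\varepsilon^2N(N-1)}{72}=\frac{1-1/N}{1536}.$$
Hence $\liminf_N\mathcal A^k_{N+1}\ge1/6144>10^{-4}$. ∎

## Appendix A: Omitted Proofs

Part 1 of Theorem 1 is immediate if $v\in\{0,1\}$. In Lemmas 2 and 4, let $\pi$ be symmetric with $0<v<1$, and let $k=\infty$. Then $0<T_i<1$ for $i\ge1$. Put
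$$\bar p=F(\{x<0\}),\qquad m=\frac{v}{2(1-\bar p)},\qquad\Lambda(z)=1-(z\oplus z)=\frac{(1-z)^2}{1+z^2}.$$
Since $v/2\le\bar p\le1/2$, we have $v/(2-v)\le m\le v$. The function $\Lambda$ is nonnegative, decreasing and convex on $[0,1]$.

Consider a history with public belief $y\in(-1,1)$. Call the action opposed to $y$ *dissent* and the other action *conformity*. At $y=0$, dissent is an action of probability at most $1/2$. After exchanging the labels of states and actions if necessary, $y\ge0$ and dissent is action $0$. Let $p$ be its $F$-probability and $-h$ its $F$-mean, with $h=1$ if $p=0$. The $F$-mean of conformity is then $t=ph/(1-p)$.

**Lemma 2.**

- *(a) Dissent has probability $p(1-hy)$ and leads to the belief $-(h-y)/(1-hy)$. Conformity has probability $1-p+phy$ and leads to $y\oplus t$.*
- *(b) We have $y\le h$, $p\le1/2$, $t\le v$, and $2p(h-z)\le\Psi(z)$ for all $z\ge0$.*
- *(c) If $y>0$, then $t\le m$. If $y=0$, then $p\ge\bar p$ and $ph=v/2$.*

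*Proof.* Part (a) is Bayes' rule. Dissent requires $x\le-y$. This gives $h\ge y$, and it gives $p\le\bar p$ when $y>0$. By symmetry,
$$p(h-z)\le\mathbb E_F(-x-z)^+=\Psi(z)/2 .$$
At $z=0$ this says $ph\le v/2$, which yields both bounds on $t$. When $y=0$, every negative signal and no positive signal leads to dissent, which gives the last claim. ∎

**Lemma 3.** *Let $0<T<h\le1$, $T/2\le g\le T$ and $0\le p\le g/(h+g)$. Put $c=T\oplus g$ and $R=\max\{1,(1-h)/(1-c)\}$. Then*
$$\frac{\Lambda\big(T+2p(h-T)\big)}{\Lambda(T)}\,(1-p+ph^2)\le R\,(1-p-ph).$$

*Proof.* As a function of $p$, the left side is a product of nonnegative, nonincreasing convex functions, so it is convex. The right side is affine, and the inequality holds at $p=0$. It therefore suffices to take $p=g/(h+g)$. With $\widehat T=T+2p(h-T)$, the claim becomes
$$\frac{\Lambda(\widehat T)}{\Lambda(T)}\le R\,\frac{1-g}{1+hg}.\tag{3}$$

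*Case $h\le c$.* Write $T=\tanh A$, $h=\tanh B$ and $g=\tanh C$. Then $B\le A+C$, so
$$(h-g)\cosh B=\frac{\sinh(B-C)}{\cosh C}\le\sinh A=T\cosh A\le2g\cosh A .$$
This rearranges to $2p\ge\cosh B/(\cosh A+\cosh B)$. Hence
$$\widehat T\ge\frac{\sinh A+\sinh B}{\cosh A+\cosh B}=\tanh\frac{A+B}2,$$
and so $\Lambda(\widehat T)\le1-(T\oplus h)$. The ratio $(1+Tz)/(1+hz)$ decreases in $z$, and $g\le T$. Thus
$$\frac{\Lambda(\widehat T)}{\Lambda(T)}\le\frac{(1-h)(1+T^2)}{(1-T)(1+hT)}\le\frac{(1-h)(1+Tg)}{(1-T)(1+hg)}=\frac{1-h}{1-c}\cdot\frac{1-g}{1+hg},$$
which is (3).

*Case $c\le h\le1$.* Now $R=1$. Fix $T$ and $g$, and parametrize $h$ by $p$ through $h=g(1-p)/p$. Then $\widehat T=T+2g-2p(T+g)$ is affine in $p$, so the left side of (3) is convex in $p$. The right side equals
$$\frac{(1-g)p}{g^2+(1-g^2)p},$$
which is concave in $p$. It remains to check the endpoints. The endpoint $h=c$ belongs to the first case. At $h=1$, the left side is at most $(1-2p)^2\le1-2p=(1-g)/(1+g)$. ∎

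For $i\ge1$, define
$$g_i=m+\frac{T_i-v}{2},\qquad c_i=T_i\oplus g_i,\qquad w_i(y)=\min\{1-|y|,\ 1-c_i\}.$$
Since $v/2\le m\le v\le T_i$, we have $\max\{m,T_i/2\}\le g_i\le T_i$. Let $y_i=\mathbb E[\theta\mid a_1,\dots,a_i]$.

**Lemma 4.** *For every $i\ge1$, $\ \mathbb E\,w_i(y_i)\ge\Lambda(T_i)$.*

*Proof.* **The first agent.** By Lemma 2 at $y=0$, conformity leads to the belief $t\le v\le c_1$. Hence
$$\mathbb E\max\{|y_1|,c_1\}=c_1+p(h-c_1)^+\le\max\{c_1,\ (1-\bar p)c_1+v/2\}.$$
We need both entries to be at most $v\oplus v$. The first is, because $m\le v$. The second equals $\frac v2\big(\frac{1+v/m}{1+vm}+1\big)$, which decreases in $m$. Its value at $m=v/(2-v)$ is
$$\frac{v(4-3v+v^2)}{2-v+v^2}=(v\oplus v)-\frac{v^2(1-v)^3}{(1+v^2)(2-v+v^2)}\le v\oplus v .$$

**The induction step.** Write $T,g,c$ for the quantities at date $i$ and $T',g',c'$ for those at date $i+1$. Put
$$d=1-c,\qquad d'=1-c',\qquad\beta=\frac{\Psi(T)}{1-T},\qquad\lambda=\frac{\Lambda(T')}{\Lambda(T)}.$$
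It suffices to show that, after every history of positive probability,
$$\mathbb E[w_{i+1}(y_{i+1})\mid a_1,\dots,a_i]\ge\lambda\,w_i(y_i).\tag{4}$$

We have $1-T'=(1-\beta)(1-T)$, so $\lambda\le(1-\beta)^2$. Since $\Psi$ is convex and $\Psi(1)=0$,
$$\Psi(z)\le\beta(1-z)\qquad\text{for } z\in[T,1].\tag{5}$$
Next, observe that
$$\frac{\Lambda(T)}{d}=\frac{1-T}{1-g}\left(1-\frac{T}{1+T^2}(T-g)\right).$$
The bracket does not increase from date $i$ to date $i+1$, because $T/(1+T^2)$ and $T-g$ are nonnegative and do not decrease. Also $g'-g=\beta(1-T)/2\le\beta(1-g)/2$. The first factor is therefore multiplied by at most $(1-\beta)/(1-\beta/2)\le1-\beta/2$. This proves
$$(1-\beta/2)\,d'\ge\lambda d.\tag{6}$$

Inequality (4) is trivial if $|y_i|=1$. Otherwise take $y=y_i\in[0,1)$ and write $w=w_i(y)$. By Lemma 2(a), the left side of (4) is
$$Q=\min\{p(1-h)(1+y),\ d'p(1-hy)\}+\min\{(1-y)(1-p-ph),\ d'(1-p+phy)\}.$$

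*Case 1: $y\oplus t\le c'$.* The second minimum equals its second entry. If the first minimum does too, then $Q=d'$. Otherwise
$$Q\ge p(1-h)+d'(1-p)=d'-p(h-c').$$
In either event, Lemma 2(b), (5) and (6) give
$$Q\ge d'-\Psi(c')/2\ge(1-\beta/2)d'\ge\lambda d\ge\lambda w .$$

*Case 2: $y\oplus t>c'$.* The second minimum equals its first entry. We must have $y>0$, since $t\le v\le c'$. Hence $t\le m\le g$, that is, $p\le g/(h+g)$. We must also have $y>T$, since otherwise $y\oplus t\le c\le c'$. So $T<y\le h$.

If the first minimum equals its first entry, Lemma 2(b) and (5) give
$$Q=1-y-2p(h-y)\ge1-y-\Psi(y)\ge(1-\beta)(1-y)\ge\lambda w .$$

Otherwise $Q=(1-y)(1-p-ph)+d'p(1-hy)$. By Lemma 2(b), $T'\ge T+2p(h-T)$. Lemma 3 therefore yields
$$R(1-p-ph)\ge\lambda(1-p+ph^2),\qquad R=\max\{1,(1-h)/d\}.$$
We have $Rw\le1-y$, because $w\le1-y$ and $w(1-h)/d\le1-h\le1-y$. Moreover $d'\ge\lambda w$ by (6), and $1-hy\ge1-h^2$. Thus
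$$Q\ge\lambda w(1-p+ph^2)+\lambda w\,p(1-h^2)=\lambda w .$$
This proves (4). ∎

**Proof of Theorem 1.** *Part 1.* The lower bound is Lemma 1. Because agent $i$ acts optimally, $y_i$ weakly favors $a_i$, so $U_i^\infty=\mathbb E|y_i|$. Lemma 4 gives
$$1-U_i^\infty\ge\mathbb E\,w_i(y_i)\ge\Lambda(T_i),$$
that is, $U_i^\infty\le T_i\oplus T_i$. By Lemma 1 this is at most $U_i^k\oplus U_i^k$. Substituting $U=2P-1$ gives the statement about probabilities.

*Part 2.* Let $b=2q-1$. Let $|x|=b$ with probability $1-\eta$ and $|x|=\zeta\in(0,b)$ with probability $\eta$, with symmetric signs. Put $t=b(1-\eta)/(1+\eta)$, so that $t<v<b$. The map $\ell(z)=\log\frac{1+z}{1-z}$ turns $\oplus$ into addition. Define
$$e_1=\ell(b)-\ell(v),\qquad e_2=\ell(v)-\ell(t).$$
The sum $e_1+e_2$ does not depend on $\zeta$. Take $\eta$ small enough that it is below $\ell(b)/2$. Both $e_1$ and $e_2$ have positive limits as $\zeta\to0$, so we can then take $\zeta$ with $\ell(\zeta)<\min\{e_1,e_2\}$.

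For $k=1$, induction shows that the social belief after agent $i$ is $\pm T_i$, with $\zeta<T_i<b$. Nobody is indifferent, and $U_i^1=T_i\to b$.

For $k=\infty$, call $\ell(|y|)$ the level of the public belief. Whenever $\zeta<|y|<b$, dissent shifts $\ell(y)$ by $\ell(b)$ against the current belief, and conformity shifts it by $\ell(t)=\ell(b)-e_1-e_2$ in its favor. The level after agent 1 is $\ell(b)-e_1$. For $j=1,2$, the transitions are
$$\ell(b)-e_j\ \longrightarrow\ e_j\ \text{ or }\ \ell(b)-e_j+\ell(t),\qquad\qquad e_j\ \longrightarrow\ \ell(b)-e_1\ \text{ or }\ \ell(b)-e_2 .$$
The levels $e_j$ and $\ell(b)-e_j$ lie strictly between $\ell(\zeta)$ and $\ell(b)$. The levels $\ell(b)-e_j+\ell(t)$ exceed $\ell(b)$ and are absorbing. So again nobody is indifferent. Conformity has probability at least $1/2$, so absorption occurs almost surely. The absorbing levels exceed $2\ell(t)$. Thus $\lim_iU_i^\infty\ge t\oplus t$, which tends to $b\oplus b$ as $\eta\to0$. ∎

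**Proof of Theorem 2.** Choose an integer $J\ge2$ with $7/(2J)<\gamma$. Choose $s>0$ so that, with $r=Js$,
$$Jr<\frac1{20(J+1)} .$$
For $0\le\eta<1/(40J)$, define $F$ by the following table, where $j=1,\dots,J$.

| $x$ | $js$ | $1$ | $-jr$ | $-\tau$ |
|---|---|---|---|---|
| $F(x)$ | $2^{-j}/10$ | $s2^{-J}/10$ | $\eta2^{-j}$ | the remainder |

Here $\tau$ is chosen to make the mean zero. The positive signals contribute between $s/10$ and $s/5$ to the mean. The signals $-jr$ contribute less than $s/20$ in absolute value. The remaining probability exceeds $4/5$. Hence $0<\tau<s/4$.

*Step 1: the belief after action 1.* At social belief $-z\le0$, let $h$ be the $F$-mean of action $1$. The new belief is $(h-z)/(1-hz)$. The difference $h-z$ equals $\mathbb E_F(x-z)^+$ divided by a number between $F(\{x>z\})$ and $F(\{x\ge z\})$.

If $z<Js$, let $j$ be the least index with $js>z$. Then $F(\{x>z\})\ge2^{-j}/10$, and
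$$\mathbb E_F(x-z)^+\le\frac s{10}\Big(2^{-j}\sum_{l\ge0}(l+1)2^{-l}+2^{-J}\Big)\le\frac{5s\,2^{-j}}{10}.$$
So $h-z\le5s$, and the new belief is at most $6s$.

If $z\le Js$, let $j\ge1$ be the least index with $js\ge z$. Then $F(\{x\ge z\})\le2^{1-j}/10$. Also $\mathbb E_F(x-z)^+\ge s2^{-j-1}/10$, using the signal $(j+1)s$ if $j<J$ and the signal $1$ if $j=J$. So the new belief is at least $s/4$. If $z>Js$, the new belief is $1$. In all cases it exceeds $\tau$.

*Step 2: the full history, with $\eta>0$.* Let $I=[-r,(J-1)r]$. We first show that from $y\in I$ the next belief is at least $-5r$. Only action $0$ lowers the belief.

- If $y>\tau$, only signals $-jr$ lead to action $0$. The first calculation in Step 1 shows that its $F$-mean is at least $-y-4r$. The new belief is at least $-4r/(1-Jr)\ge-5r$.
- If $y\le\tau$, all signals $-jr$ lead to action $0$. Their mean is at least $-2r$, and every other signal exceeds $-2r$. The new belief is at least $-3r$.

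For $y\in I$, signal $1$ leads to action $1$ and signal $-Jr$ leads to action $0$. The expected absolute change in the belief is therefore
$$2(1-y^2)\,\mathbb E_F[x;\text{action }1]\ \ge\ 2(1-y^2)\min\{F(1),\ Jr\,F(-Jr)\},$$
which is bounded away from zero on $I$. The public belief is a bounded martingale and converges in $L^1$. So $\Pr(y_i\in I)\to0$, and the belief leaves $I$ almost surely. By optional stopping, it first leaves upward with probability at most $5/(J+4)$.

Suppose that it first leaves downward. The belief is then below $-Js$, so agents choose $0$ until signal $1$ arrives, and $1$ thereafter. That signal never arrives in state $L$ and arrives almost surely in state $H$. Hence $\lim_iP_i^\infty\ge1-5/(J+4)$, which gives $\lim_iV_i^\infty>1/4-\gamma$.

*Step 3: retention length $k$, with $\eta=0$.* In any equilibrium, action $0$ never follows action $1$. To see this, suppose it holds among the first $n$ agents. An agent whose predecessor chose $0$ then knows that all earlier agents did. By Step 1, every full history of length $n$ that ends in $1$ induces a belief above $\tau$. If $a_n=1$, the social belief of agent $n+1$ is an average of such beliefs. No signal is below $-\tau$, so she chooses $1$.

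Let $-z_n$ be the belief after $n$ zeros. Then $z_0=0$ and $z_{n+1}=z_n\oplus t_n$, where $F(1)\le t_n\le\tau$. So $z_n$ increases strictly to $1$. Let $N$ be the first index with $z_N\ge Js$. Since $\mathbb E\theta=0$,
$$z_n\Pr(a_n=0)=\mathbb E[\theta;a_n=1].$$
At $n=N$ the right side is at most $6s$ by Step 1, so $\Pr(a_N=0)\le6/J$.

At $n=N+1$ the right side is at least $\mathbb E[\theta;a_1=1]\ge s/10$, while $Js<z_{N+1}\le(J+1)s$. Therefore
$$\Pr(a_{N+1}=0\mid L)\ge\Pr(a_{N+1}=0)\ge\frac1{10(J+1)} .$$
From then on, only signal $1$ ends the run of zeros. So $\Pr(a_n=0\mid L)$ stays constant, $\Pr(a_n=0\mid H)\to0$, and
$$\lim_n\mathbb E[\theta;a_n=1]\ge\frac1{20(J+1)}>Jr .$$
For $n\ge k$, let $E_n=\{a_{n-k+1}=\dots=a_n=1\}$. Here $E_n$ coincides almost surely with $\{a_{n-k+1}=1\}$. Thus, for large $n$,
$$\mathbb E[\theta;E_n]>Jr\qquad\text{and}\qquad\Pr(E_n)>1-7/J.\tag{7}$$

*Step 4: retention length $k$, with small $\eta>0$.* For all sufficiently small $\eta>0$, every equilibrium satisfies (7) for some $n$. Otherwise there would be a sequence $\eta\to0$ and corresponding equilibria that violate (7) for every $n$. Label the signals by their positions in the table. Each agent's strategy set is then a fixed compact set, so a subsequence of these equilibria converges agent by agent.

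Each agent's payoff, and both quantities in (7), are continuous in $\eta$ and in the finitely many strategies on which they depend. The limit is therefore an equilibrium for $\eta=0$. By Step 3 it satisfies the strict inequalities (7) for some $n$, and so do late terms of the subsequence. This is a contradiction.

Fix such an $\eta$ and an equilibrium, and suppose that (7) holds at $n$. On $E_n$, the social belief of agent $n+1$ exceeds $Jr$, so she chooses $1$ whatever her signal. Thus $E_n\subseteq E_{n+1}$ almost surely. The event $E_{n+1}\setminus E_n$ is that she sees a $0$ followed by $k-1$ ones and chooses $1$. By optimality, $\mathbb E[\theta;E_{n+1}\setminus E_n]\ge0$. Hence (7) holds at $n+1$, and by induction at all later dates. For all large $i$,
$$V_i^k=-\tfrac12\mathbb E[\theta;a_i=0]\le\tfrac12\Pr(a_i=0)<\frac7{2J}<\gamma .$$
Since $V_i^k$ is nondecreasing in $i$, the bound holds for every agent. Together with Step 2, this proves the theorem. ∎
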